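\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\def\A{\mathscr{A}}
\def\CC{\mathscr{C}}
\def\E{\mathscr{E}}
\def\K{\mathcal{K}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Finite convergence of the complex term sparsity hierarchies]{A Short Proof of Finite Convergence for Term Sparsity in Complex Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits a theorem of Wang and Magron: with the maximal chordal extension, the complex moment hierarchies based on term sparsity and on correlative-term sparsity reach, in finitely many steps, the bound obtained without term sparsity. We derive both statements, and their counterparts for Hermitian sums of squares, from the expansion of a single square. The argument also bounds the number of steps, sharply up to a constant factor, and shows that only the moment matrices need the maximal extension.
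\end{abstract}

\maketitle

\section{Introduction}
The object of this paper is the complex polynomial optimization problem (CPOP)
\begin{equation}\label{cpop}
(\mathrm{Q}):\quad
\begin{cases}
\inf_{\z\in\C^n}&f(\z,\bar\z)\\
\text{s.t.}&g_j(\z,\bar\z)\ge0,\quad j=1,\ldots,m,
\end{cases}
\end{equation}
where $f,g_1,\ldots,g_m\in\C[\z,\bar\z]$ take real values and no $g_j$ is the zero polynomial. An equation counts as two inequalities.

Lower bounds for \eqref{cpop} come from the moment-Hermitian sum of squares (HSOS) hierarchy of Josz and Molzahn \cite{JM}, a complex form of Lasserre's hierarchy \cite{Las}. Its matrices can be made smaller by correlative sparsity \cite{Waki,JM}, by term sparsity \cite{WML}, or by both \cite{WMLM}. Wang and Magron \cite{WM} carried the last two methods over to CPOPs and obtained the complex TSSOS and CS-TSSOS hierarchies. Their main theorem \cite[Theorems 3.7 and 3.12]{WM} says that, with the maximal chordal extension, term sparsity causes no loss in the bound after finitely many steps.

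The proof in \cite{WM} follows the one for real variables \cite[Theorem 5.1]{WML}, which reappears in \cite[Theorem 4.1]{WMLM} and \cite[Theorem 7.9]{MW}; we know of no simpler one in the literature. It follows one ascending chain of graphs per matrix until all chains stabilize. It then pads a feasible moment sequence with zeros, identifies the new localizing matrices with Hadamard products of the old ones, and checks that these products are positive semidefinite. The reverse inequality comes from a separate comparison theorem.

{\bf Contribution.} The paper does two things.
\begin{enumerate}
\item[1)] It gives one short proof for both hierarchies (Theorem \ref{main}). Split a polynomial $q$ into its blocks $q_B$. Once the set of monomials in use stops growing, deleting all other monomials from $g_j|q|^2$ removes exactly the cross terms and leaves $\sum_Bg_j|q_B|^2$. This identity takes the place of the matrix computations, and one chain of sets takes the place of the chains of graphs. The identity also settles the HSOS side, with no use of duality.
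\item[2)] It draws two further conclusions from the proof. The TSSOS hierarchy reaches the dense bound within $2c$ steps, where $c$ counts the components of the term sparsity pattern graph, and it may need about $c/2$ steps. Moreover, convergence holds for arbitrary chordal extensions of the graphs of the localizing matrices.
\end{enumerate}

The earlier proof is not long, and what is gained here is economy rather than a new construction. On moment sequences, deleting monomials is the zero padding of \cite{WML,WM}. On Gram matrices it is the masking used for unconstrained real problems in \cite[Theorem 3.3]{WML}. The general idea of reducing a semidefinite program by a coordinate projection that preserves feasibility is due to Permenter and Parrilo \cite{PP1,PP2}. No result of these papers is used below.

Section \ref{prelim} fixes notation. Section \ref{hier} recalls the hierarchies and proves the theorem. Section \ref{refine} contains the two refinements, and Section \ref{concl} concludes.

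\section{Notation and preliminaries}\label{prelim}
Write $[n]=\{1,\ldots,n\}$ and $\N^n_d=\{\beta\in\N^n:|\beta|\le d\}$, where $|\beta|=\sum_i\beta_i$. The support $\supp(h)$ of $h\in\C[\z,\bar\z]$ is the set of exponents $(\beta,\gamma)$ of the monomials $\z^\beta\bar\z^\gamma$ occurring in $h$. If $h$ is real-valued, its support is \emph{symmetric}, that is, invariant under $(\beta,\gamma)\mapsto(\gamma,\beta)$. For $V\subseteq\N^n$, let $\C[V]$ be the span of $\{\z^\beta:\beta\in V\}$. Put
\[
g_0=1,\qquad \A=\supp(f)\cup\supp(g_1)\cup\cdots\cup\supp(g_m).
\]
Let $d_j$ be the largest of the numbers $|\beta|,|\gamma|$ with $(\beta,\gamma)\in\supp(g_j)$, and let $d_{\min}$ be the same maximum over $\A$. A relaxation order $d\ge d_{\min}$ is fixed throughout.

\subsection{The complex moment-HSOS hierarchy}
We identify a moment sequence $(y_{\beta,\gamma})$ with the linear functional $L$ on $\C[\z,\bar\z]$ given by $L(\z^\beta\bar\z^\gamma)=y_{\beta,\gamma}$. All functionals are required to be \emph{Hermitian}: $y_{\gamma,\beta}=\bar y_{\beta,\gamma}$. For a real-valued $g$ and a finite $V\subseteq\N^n$, consider
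\[
M_V(gL)=\bigl(L(g\,\z^\beta\bar\z^\gamma)\bigr)_{\beta,\gamma\in V},
\]
called a moment matrix if $g=1$ and a localizing matrix otherwise. It is the matrix of the Hermitian form $q\mapsto L(g|q|^2)$ on $\C[V]$.

The dense relaxation $(\mathrm Q_d)$ minimizes $L(f)$ subject to $L(1)=1$ and $M_{\N^n_{d-d_j}}(g_jL)\succeq0$ for $j=0,\ldots,m$. Its infimum is $\rho_d$. Infima may be infinite and need not be attained.

\subsection{Sparse matrices and chordal graphs}\label{graphs}
For nodes $\beta,\gamma$ of a graph $G$, write $\beta\sim_G\gamma$ if they are equal or adjacent. A Hermitian matrix indexed by the nodes is \emph{$G$-completable} if it agrees with some positive semidefinite (PSD) matrix at all positions $\beta\sim_G\gamma$.

A chordal extension of a graph is a chordal supergraph on the same nodes. The \emph{maximal} one joins any two nodes of the same connected component. It is thus a disjoint union of complete graphs, whose node sets we call \emph{blocks}. For such a graph $G$, a matrix is $G$-completable exactly when its diagonal blocks are PSD: principal submatrices of a PSD matrix are PSD, and conversely one may complete by zeros.

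\section{Sparsity-adapted complex moment-HSOS hierarchies}\label{hier}
The first two subsections restate the definitions of \cite[Section 3]{WM} so that they cover both hierarchies. The third contains the proof.

\subsection{Correlative sparsity}
Take sets of variables $I_1,\ldots,I_p\subseteq[n]$ and a decomposition $[m]=J'\sqcup J_1\sqcup\cdots\sqcup J_p$ such that
\begin{enumerate}
\item[(i)] the variables of each monomial of $f,g_1,\ldots,g_m$ lie in a single $I_l$;
\item[(ii)] for $j\in J_l$, all variables of $g_j$ lie in $I_l$.
\end{enumerate}
The variable cliques of \cite[Section 3.1]{WM} have these properties, since the variables of a monomial are pairwise adjacent in the correlative sparsity pattern graph and (ii) is part of their definition. So does the \emph{trivial choice} $p=1$, $I_1=[n]$, $J_1=[m]$, $J'=\emptyset$.

From now on, $(l,j)$ ranges over $l\in[p]$ and $j\in\{0\}\cup J_l$. Let $V_{l,j}$ consist of the $\beta\in\N^n_{d-d_j}$ that vanish outside $I_l$. Then (i) and (ii) give
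\begin{equation}\label{cover}
\A\subseteq\bigcup_lV_{l,0}\times V_{l,0},\qquad
(V_{l,j}\times V_{l,j})+\supp(g_j)\subseteq V_{l,0}\times V_{l,0}.
\end{equation}
The relaxation based on correlative sparsity is
\begin{equation}\label{cs}
(\mathrm Q^{\mathrm{cs}}_d):\quad
\begin{cases}
\inf&L(f)\\
\text{s.t.}&M_{V_{l,j}}(g_jL)\succeq0\quad\text{for all }(l,j),\\
&L(g_j)\ge0\quad\text{for }j\in J',\\
&L(1)=1,
\end{cases}
\end{equation}
with value $\rho^{\mathrm{cs}}_d$. For the trivial choice it is $(\mathrm Q_d)$.

\subsection{Term sparsity and correlative-term sparsity}
The \emph{term sparsity pattern (tsp) graph} $G^{(0)}_{l,0}$ has nodes $V_{l,0}$ and joins $\beta\ne\gamma$ when $(\beta,\gamma)\in\A$. The graphs $G^{(0)}_{l,j}$ with $j\in J_l$ are empty. The exponents in use at step $k\ge0$ form the symmetric set
\begin{equation}\label{support}
\CC_k=\bigcup_{(l,j)}\Bigl(\bigl\{(\beta,\gamma):\beta\sim_{G^{(k)}_{l,j}}\gamma\bigr\}+\supp(g_j)\Bigr).
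\end{equation}
By \eqref{cover}, $\CC_0$ contains $\A$ and $(0,0)$. For $k\ge1$, the graph $G^{(k)}_{l,j}$ is a chordal extension of the graph $F^{(k)}_{l,j}$ on $V_{l,j}$ that joins $\beta\ne\gamma$ when
\begin{equation}\label{edge}
\bigl((\beta,\gamma)+\supp(g_j)\bigr)\cap\CC_{k-1}\ne\emptyset.
\end{equation}
Since $\supp(g_j)$ and $\CC_{k-1}$ are symmetric, the order of $\beta$ and $\gamma$ does not matter.

The CS-TSSOS relaxation $(\mathrm Q^{\text{cs-ts}}_{d,k})$ of sparse order $k$ is \eqref{cs} with each $M_{V_{l,j}}(g_jL)$ only required to be $G^{(k)}_{l,j}$-completable. Its value is $\rho^{\text{cs-ts}}_{d,k}$. For the trivial choice it is the TSSOS relaxation, with value $\rho^{\mathrm{ts}}_{d,k}$.

Suppose that all graphs at step $k$ are disjoint unions of complete graphs. Let $\K$ be the convex cone generated by the $g_j$ with $j\in J'$ and by all $g_j|q|^2$ with $q\in\C[V_{l,j}]$. Let $\K_k\subseteq\K$ be generated in the same way, but with $q\in\C[B]$ for a block $B$ of $G^{(k)}_{l,j}$. By Section \ref{prelim},
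\begin{equation}\label{cones}
\begin{aligned}
\rho^{\mathrm{cs}}_d&=\inf\{L(f):L(1)=1,\ L\ge0\text{ on }\K\},\\
\rho^{\text{cs-ts}}_{d,k}&=\inf\{L(f):L(1)=1,\ L\ge0\text{ on }\K_k\}.
\end{aligned}
\end{equation}
The corresponding HSOS relaxations maximize $\lambda$ subject to $f-\lambda\in\K$ and to $f-\lambda\in\K_k$, respectively.

\subsection{Finite convergence}
\begin{theorem}\label{main}
For CPOP \eqref{cpop}, let $d\ge d_{\min}$ and use the maximal chordal extension. Then, for all sufficiently large $k$,
\[
\rho^{\textup{cs-ts}}_{d,k}=\rho^{\mathrm{cs}}_d,\qquad\text{and for the trivial choice}\qquad\rho^{\mathrm{ts}}_{d,k}=\rho_d.
\]
For the same $k$ and every $\lambda\in\R$, one has $f-\lambda\in\K$ if and only if $f-\lambda\in\K_k$.
\end{theorem}

\begin{proof}
By \eqref{cover}, a pair $(\beta,\gamma)\in\CC_{k-1}$ lies in some $V_{l,0}\times V_{l,0}$. As $g_0=1$, its members are equal or adjacent in $F^{(k)}_{l,0}$, so the pair lies in $\CC_k$. The sets $\CC_k$ therefore increase inside the finite set $\N^n_d\times\N^n_d$, and $\CC_k=\CC_{k-1}$ for all large $k$. Fix such a $k$. Let $\pi$ be the linear map on $\C[\z,\bar\z]$ that deletes the monomials with exponent outside $\CC_k$. It fixes $1,f,g_1,\ldots,g_m$ and commutes with conjugation.

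Split $q\in\C[V_{l,j}]$ as $\sum_Bq_B$ with $q_B\in\C[B]$, where $B$ runs over the blocks of $G^{(k)}_{l,j}$. Then
\begin{equation}\label{square}
g_j|q|^2=\sum_Bg_j|q_B|^2+\sum_{B\ne B'}g_j\,q_B\,\overline{q_{B'}}.
\end{equation}
The first sum is supported in $\CC_k$ by \eqref{support}. The second has no exponent in $\CC_{k-1}=\CC_k$, because by \eqref{edge} such an exponent would give an edge between two blocks. So $\pi(g_j|q|^2)$ is the first sum, and
\[
\pi(\K)\subseteq\K_k\subseteq\K.
\]
Hence $L\ge0$ on $\K$ implies $L\ge0$ on $\K_k$, and $L\ge0$ on $\K_k$ implies $L\circ\pi\ge0$ on $\K$. Since $\pi$ fixes $1$ and $f$, the two infima in \eqref{cones} are equal. The last claim follows from $\pi(f-\lambda)=f-\lambda$.
\end{proof}

\begin{remark}\label{used}
The inclusion $\CC_{k-1}\subseteq\CC_k$ was proved for arbitrary chordal extensions. The rest of the proof applies to any step $k$ at which $\CC_k=\CC_{k-1}$ and all graphs are disjoint unions of complete graphs.
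\end{remark}

\section{The sparse order and the choice of chordal extensions}\label{refine}
This section is not needed for Theorem \ref{main}. Both of its results come from reading the sets $\CC_k$ off the graphs $G^{(k)}_{l,0}$ of the moment matrices.

\begin{proposition}\label{bound}
Let $c$ be the total number of connected components of the tsp graphs $G^{(0)}_{1,0},\ldots,G^{(0)}_{p,0}$. The conclusions of Theorem \ref{main} hold for all $k\ge2(c-p+1)$. In particular, $\rho^{\mathrm{ts}}_{d,k}=\rho_d$ for all $k\ge2c$.
\end{proposition}

\begin{proof}
For $k\ge1$, let $b_k$ be the total number of blocks of $G^{(k)}_{1,0},\ldots,G^{(k)}_{p,0}$, and let $\E_k$ be the union of the sets $B\times B$ over these blocks. The first two sentences of the proof of Theorem \ref{main} show that $\CC_{k-1}\subseteq\E_k\subseteq\CC_k$.

The graph $F^{(k)}_{l,0}$ contains $G^{(0)}_{l,0}$ and grows with $k$. So its components can only merge, and $c\ge b_1\ge b_2\ge\cdots\ge p$. Among the $c-p+2$ numbers $b_1,b_3,\ldots,b_{2(c-p)+3}$, two consecutive ones are therefore equal, say $b_{k-1}=b_{k+1}$ with $2\le k\le2(c-p+1)$. Then
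\[
\CC_k\subseteq\E_{k+1}=\E_{k-1}\subseteq\CC_{k-1},
\]
so $\CC_k=\CC_{k-1}$. This equality persists at later steps, because each set is obtained from its predecessor by the same rule. Remark \ref{used} completes the proof.
\end{proof}

The linear dependence on $c$ cannot be improved, even with one variable.

\begin{example}
Take $n=1$, $d\ge5$, the trivial choice, the maximal chordal extension, and
\[
f=(z+\bar z)(1-|z|^{2d-2}),\qquad g_1=1-|z|^2,\qquad g_2=-g_1.
\]
The tsp graph has nodes $0,\ldots,d$ and edges $\{0,1\}$ and $\{d-1,d\}$, so $c=d-1$. The relaxation $(\mathrm Q_d)$ is feasible and forces $y_{a,b}=y_{a+1,b+1}$ for $a,b<d$. Hence $\rho_d=0$.

For $0\le k\le(d-3)/2$, the sets $U_k=\{0,\ldots,k+1\}$ and $W_k=\{d-k-1,\ldots,d\}$ are disjoint. We claim that every off-diagonal pair of $\CC_k$ lies in $U_k^2\cup W_k^2$. This is clear for $k=0$. If it holds for $k-1$, then by \eqref{edge} each block at step $k$ with more than one element lies
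\begin{itemize}
\item in $U_{k-1}$ or in $W_{k-1}$, for the moment matrix;
\item in $\{0,\ldots,k\}$ or in $\{d-k-1,\ldots,d-1\}$, for a localizing matrix.
\end{itemize}
The claim for $k$ now follows from \eqref{support}.

For $k\ge1$ in this range, put $y_{a,b}=(-1)^{a-b}$ on $U_k^2$, $y_{a,b}=1$ on $W_k^2$, and $y_{a,b}=\delta_{ab}$ elsewhere. The moment matrix is PSD, and the localizing entries $\pm(y_{a,b}-y_{a+1,b+1})$ vanish within each block. This sequence is thus feasible at sparse order $k$, and $L(f)=-4$. We conclude that $\rho^{\mathrm{ts}}_{d,k}\le-4<\rho_d$ for $1\le k\le c/2-1$.
\end{example}

\begin{proposition}\label{any}
Theorem \ref{main} remains true if the maximal chordal extension is used only for the graphs $F^{(k)}_{l,0}$, and arbitrary chordal extensions are used for the graphs $F^{(k)}_{l,j}$ with $j\in J_l$.
\end{proposition}

\begin{proof}
Take $k$ with $\CC_k=\CC_{k-1}$, fix $l$, and write $\sim_j$ for the relation $\sim$ of $G^{(k)}_{l,j}$. By Remark \ref{used}, it suffices to show that each $\sim_j$ is an equivalence relation. For $j=0$ this holds by assumption.

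For $j\in J_l$, choose $(\alpha,\alpha')\in\supp(g_j)$. Applying \eqref{support} and \eqref{edge} first to $g_j$ and then to $g_0$, we get for $\beta,\gamma\in V_{l,j}$ that
\[
\beta\sim_j\gamma\iff(\beta+\alpha,\gamma+\alpha')\in\CC_k\iff\beta+\alpha\sim_0\gamma+\alpha'.
\]
The case $\beta=\gamma$ gives $\gamma+\alpha\sim_0\gamma+\alpha'$. So $\beta\sim_j\gamma$ if and only if $\beta+\alpha\sim_0\gamma+\alpha$, and this is an equivalence relation.
\end{proof}

\section{Conclusions}\label{concl}
Finite convergence of the complex TSSOS and CS-TSSOS hierarchies rests on two facts: the set of monomials in use eventually stops growing, and from then on it separates the two sums in \eqref{square}. The number of steps is controlled by the number of components of the tsp graphs. For the localizing matrices, smaller chordal extensions can be used without giving up convergence.

\end{document}
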